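\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\supp}{supp}

\title{Polarization versus consensus for a continuum of opinions on rapidly rewiring directed graphs: a cusp criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a co-evolutionary model of directed graphs and opinions in an interval. Agents copy teachers within a confidence bound, with a smooth cutoff. A link between opinions at distance $r$ breaks with a smooth, increasing probability $K(r)$. All results are in the limit of rare opinion updating. We prove that a stable polarized state exists for some confidence bound if and only if the mean link duration $1/K(r)$ falls faster at $r=0$ than at some positive distance. Suppose instead that it falls strictly more slowly at $0$ than everywhere else. If $K$ is analytic and the confidence bound is small, then the mean-field dynamics leads every initial distribution with full support to consensus. If $K'(0)=0$, it leads every density bounded above and below to consensus, whatever the confidence bound. In both cases a large finite population ends, with high probability, with almost all agents holding one opinion. For analytic $K$ and small confidence bounds, apart from a borderline case, the internal Nash equilibria of emergent three-strategy games decide which regime occurs.
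\end{abstract}

\section{Introduction}
Two mechanisms are commonly blamed for polarization. Agents ignore opinions far from their own, which is bounded confidence \cite{HK}. They also drop ties to those who disagree with them, which is homophily. Wang, Liu and Wu \cite{WLW} combined the two on a dynamical directed graph and asked what keeps two opposed camps apart. They considered three opinions, with breaking probabilities $K_0,K_1,K_2$ at opinion distances $0,1,2$. Given $K_0<K_1$, they found that bi-polarization is stable in their mean-field equation exactly when
\begin{equation}\label{old}
\frac1{K_1}-\frac1{K_2}<\frac1{K_0}-\frac1{K_1},
\end{equation}
that is, when an emergent game has an internal Nash equilibrium. With three opinions, however, a camp can only grow or shrink. With a spectrum of opinions it can also move. Which linking rules sustain polarization then, and where does the population go under the other rules?

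Earlier work on bounded confidence points towards fragmentation. In mean-field averaging models, opinions converge to clusters too far apart to interact \cite{GGL,CF}. Imitation models with a confidence threshold can freeze with several opinions \cite{VR,La}, and lower bounds on their probability of consensus are known on static graphs \cite{HL}. Bounded confidence with rewiring has been studied by simulation \cite{KB}. Fast rewiring is known to transform games \cite{PTN} and to create them \cite{WW}. Rigorous limits are available for two opinions on dense co-evolving graphs \cite{AHR}. For imitation with a prescribed payoff on a fast network, collapse to one strategy is proved in \cite{RNB} by showing that the support contracts. In the mean-field equation below, the support never changes.

We allow all opinions in $[-1,1]$ in the model of \cite{WLW} and keep its limit of rare opinion updating. The breaking probability $K$ is $C^2$ and increasing, and the confidence cutoff is $C^2$. We prove the following.

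i) Stable polarization is possible, for some confidence bound, if and only if
\begin{equation}\label{cusp}
\frac{K'(d)}{K(d)^2}<\frac{K'(0)}{K(0)^2}\qquad\text{for some }d\in(0,2]
\end{equation}
(Theorem \ref{t1}). In particular, the link duration must have a cusp at agreement, as a function of the signed difference of opinions.

ii) If the strict reverse inequality holds for all $d$, and $K$ is for instance analytic, then for all small confidence bounds every initial distribution with full support leads to consensus. If $K'(0)=0$, densities bounded above and below lead to consensus for every confidence bound. These statements extend to the final frozen state of a large finite population (Theorem \ref{t2} and Corollary \ref{cor}).

iii) For opinions in a ball of any dimension, with $K'(0)=0<K''(0)$ and a density bounded above and below, the limiting disagreement is at most a constant times the confidence bound (Theorem \ref{t3}).

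Thus the two polarizing mechanisms can together produce consensus, however narrow the confidence bound is.

Section \ref{model} sets up the model. Section \ref{stab} treats stability and Section \ref{cons} treats global convergence. Examples and conclusions follow in Sections \ref{ex} and \ref{concl}. The longer proofs are in the appendices.

\section{Co-evolutionary model}\label{model}
There are $N$ agents and $NL$ directed links, where $L$ is a fixed positive integer. A link $(i,j)$ makes $j$ a teacher of $i$. Agent $i$ holds an opinion $X_i\in P=[-1,1]$. A \emph{state} is a probability measure on $P$, such as $N^{-1}\sum_i\delta_{X_i}$. We write $\|\rho-\rho'\|$ for the Wasserstein-1 distance. It metrizes weak convergence, and the space of states is compact.

\subsection{Opinion dynamics}
With probability $\phi$, a step is an opinion update. A uniformly chosen agent $i$ follows a uniformly chosen outgoing link to a teacher $j$, and adopts $X_j$ with probability $\chi(|X_i-X_j|)$. An agent without teachers does nothing. Throughout we assume:
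\begin{itemize}
\item[(A1)] The confidence function $\chi:[0,\infty)\to[0,1]$ is $C^2$, with $\chi'(0)=0$. It is positive on $[0,\theta)$ and zero on $[\theta,\infty)$, where $\theta\in(0,2)$ is the confidence bound.
\end{itemize}
The opinions are \emph{frozen} once any two distinct opinions present differ by at least $\theta$.

\subsection{Linking dynamics}
With probability $1-\phi$, a step is a link update. A uniformly chosen link $(i,j)$ breaks with probability $K(|X_i-X_j|)$. If it breaks, one endpoint, chosen by a fair coin, is replaced by a uniformly chosen agent. Throughout we assume homophily:
\begin{itemize}
\item[(A2)] The function $K:[0,2]\to(0,1)$ is $C^2$, and $K'>0$ on $(0,2]$.
\end{itemize}
Opinions in $\{-1,0,1\}$ with $\chi(1)=1$ give the model of \cite{WLW} under strong homophily, except that we allow loops and parallel links. This makes the stationary law of the links found in \cite{WW,WLW} exact for finite $N$.

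\section{An emergent game decides whether polarization can be stable}\label{stab}
Let $m=1/K$ be the mean link duration, and let $g=m(0)-m$ be the duration lost through disagreement. Then $g'=K'/K^2$, so \eqref{cusp} reads $g'(d)<g'(0)$. Following \cite{WLW}, the \emph{emergent game} pays $m(|y-z|)$ to opinion $y$ against opinion $z$. Put
\[
f_\rho(y)=\int m(|y-z|)\,\rho(dz),\qquad \bar f_\rho=\int f_\rho\,d\rho,\qquad W(y,z)=\chi(|y-z|)\,m(|y-z|).
\]
We drop the subscript $\rho$ when it is clear. The payoff $f$ is Lipschitz with constant $G=\max g'$. If $y$ is not an atom of $\rho$, then
\begin{equation}\label{slope}
f'(y)=\int_{z>y}g'(z-y)\,\rho(dz)-\int_{z<y}g'(y-z)\,\rho(dz).
\end{equation}
For $u,v\in[m(2),m(0)]$ define
\[
H_N(u,v)=\frac{1-(1-u/(Nv))^{NL}}{u},\qquad H_\infty(u,v)=\frac{1-e^{-Lu/v}}{u},
\]
and put $h_\rho(y)=H_N(f_\rho(y),\bar f_\rho)$.

\begin{lemma}\label{avg}
Fix $N$ and let $\phi\to0^+$. The opinions, observed at opinion updates, converge in law to the Markov chain in which the selected agent $i$ copies $j$ with probability $W(X_i,X_j)h(X_i)/N$. This chain freezes almost surely, and the law of the frozen state also converges.
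\end{lemma}
\begin{proof}
For fixed opinions, the links form a finite, irreducible, aperiodic chain. By detailed balance, under its stationary law the links are independent, and each equals $(i,j)$ with probability $m(|X_i-X_j|)/(N^2\bar f)$. So $i$ has a teacher with probability $1-(1-f(X_i)/(N\bar f))^{NL}$. Given this, the chosen teacher is $j$ with probability $m(|X_i-X_j|)/(Nf(X_i))$. The number of link updates between opinion updates tends to infinity in probability, which gives the first claim.

Only finitely many opinion profiles are reachable. From any unfrozen one, the limit chain can reduce the number of distinct opinions, so it freezes almost surely. Frozen profiles are absorbing for every $\phi$, which gives the last claim.
\end{proof}

We run the limit chain in continuous time, each agent being selected at rate one, and denote its state by $\rho^N_t$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$, on time or on the current state.

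Since $\partial_uH_\infty<0$ and $H_N\to H_\infty$ in $C^1$, there is $N_0$ such that, for $N_0\le N\le\infty$,
\begin{equation}\label{mono}
c\,(f(y)-f(z))\le h(z)-h(y)\le C\,(f(y)-f(z))\qquad\text{whenever }f(y)\ge f(z).
\end{equation}
We consider only such $N$. The growth rate of opinion $y$ is
\[
R_\rho(y)=\int W(y,z)\,\bigl(h_\rho(z)-h_\rho(y)\bigr)\,\rho(dz).
\]
For $N=\infty$ we define $\rho_t=\rho_t^\infty$ by the mean-field equation
\begin{equation}\label{mf}
\dot\rho_t=R_{\rho_t}\,\rho_t .
\end{equation}
For three opinions and $L\to\infty$, so that $h=1/f$, this is the equation of \cite{WLW}. Our proofs for \eqref{mf} apply to $h=1/f$ as well.

The \emph{drift} of a function of the state is the generator applied to it, or its time derivative if $N=\infty$. In both cases the drift of $\int\psi\,d\rho$, for bounded measurable $\psi$, is
\begin{equation}\label{drift}
\int\psi R\,d\rho=\frac12\iint W(y,z)\,(\psi(y)-\psi(z))\,(h(z)-h(y))\,\rho(dy)\rho(dz).
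\end{equation}
So the net flow between two compatible opinions is towards the higher payoff.

\begin{lemma}\label{lln}
Eq.~\eqref{mf} has a unique global solution, which depends continuously on $\rho_0$, and
\begin{equation}\label{exp}
\rho_t=e^{U_t}\rho_0,\qquad U_t=\int_0^tR_{\rho_s}\,ds .
\end{equation}
If $\rho_0^N\to\rho_0$ in probability, then $\rho_t^N\to\rho_t$ in probability for every $t$.
\end{lemma}
\begin{proof}
The map $\rho\mapsto R_\rho\rho$ is Lipschitz in total variation near the set of states, which gives a unique local solution. It satisfies \eqref{exp}, so it stays nonnegative, and it keeps mass one by \eqref{drift}. Hence it is global.

The function $R_\rho(y)$ is bounded and Lipschitz in $(y,\rho)$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then the mean-field drift of $\int\psi\,d\rho$ is Lipschitz in $\rho$, uniformly in $\psi$, and the drift for finite $N$ converges to it uniformly. The martingale part has second moment $O(t/N)$. It is linear in $\psi$ and bounded by $(2+Ct)\sup|\psi|$. These functions $\psi$ form a compact set in the supremum norm, so the martingale parts tend to zero in probability, uniformly in $\psi$ and on bounded time intervals. Gronwall's inequality gives both the convergence and the continuous dependence.
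\end{proof}

The emergent game is symmetric, so its mean payoff serves as a potential, as is classical \cite{HS}. Define the \emph{disagreement} and the \emph{dissipation} by
\[
V(\rho)=\iint g(|y-z|)\,\rho(dy)\rho(dz),\qquad
D(\rho)=\iint W(y,z)\,(f(y)-f(z))^2\,\rho(dy)\rho(dz).
\]

\begin{lemma}\label{pot}
The drift of $V$ is at most $-cD$. In particular, $\mathbb E\int_0^\infty D(\rho^N_t)\,dt\le C$.
\end{lemma}
\begin{proof}
We have $V=m(0)-\bar f$. For $N=\infty$, the drift of $\bar f$ is $2\int fR\,d\rho$, which is at least $cD$ by \eqref{mono} and \eqref{drift}. For finite $N$, replacing one opinion $y$ by $z$ changes $\bar f$ by $\frac2N(f(z)-f(y))+\frac2{N^2}g(|y-z|)$. The first term again gives $2\int fR\,d\rho$, and the second is nonnegative.
\end{proof}

A \emph{three-opinion game} is the restriction of the emergent game to three distinct opinions.

\begin{lemma}\label{nash}
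The game on $\{a,a+r,a+r+s\}$, with $r,s>0$, has an internal Nash equilibrium if and only if $g(r)+g(s)>g(r+s)$.
\end{lemma}
\begin{proof}
Put $A=g(r)$, $B=g(s)$ and $E=g(r+s)$. The $3\times3$ matrix of losses has determinant $2ABE\ne0$. So the vectors that equalize the three payoffs are the multiples of
\[
\bigl(B(A+E-B),\;E(A+B-E),\;A(B+E-A)\bigr).
\]
The outer entries are positive, since $E>\max(A,B)$. The middle entry is positive exactly when $A+B>E$.
\end{proof}

For $r=s=1$ this is condition \eqref{old}.

\begin{definition}
A state $\rho^*$ is polarized if it consists of at least two atoms, called camps, at mutual distances greater than $\theta$. It is bi-polarized if there are exactly two. It is stable if for every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all $N_0\le N\le\infty$,
\[
\|\rho_0^N-\rho^*\|<\delta\quad\Longrightarrow\quad \mathbb P\Bigl(\sup_{t\ge0}\|\rho_t^N-\rho^*\|\le\varepsilon\Bigr)\ge1-\varepsilon .
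\]
\end{definition}

This is Lyapunov stability in the weak topology, as in \cite{OR}, required uniformly in $N$. A perturbation may add a few agents with arbitrary opinions, and may also shift every agent slightly.

\begin{lemma}\label{suff}
Let $\rho^*$ be polarized. Suppose that, for some $\beta>0$,
\begin{equation}\label{strict}
f_{\rho^*}(y)\le f_{\rho^*}(a)-\beta|y-a|
\end{equation}
for every camp $a$ and all $y\in P$ with $|y-a|\le\theta$. Then $\rho^*$ is stable.
\end{lemma}

\begin{lemma}\label{nec}
If $g'(d)\ge g'(0)$ for all $d\in(0,2]$, then no polarized state is stable, even for Eq.~\eqref{mf} alone.
\end{lemma}

These lemmas are proved in Appendices \ref{A} and \ref{B}.

\begin{remark}
A polarized state is never a local minimum of $V$, because moving the camps closer lowers $V$. So Lemma \ref{suff} does not follow from the usual potential argument. Stability results in total variation, such as \cite{HRS} for the replicator equation, do not cover perturbations that smear out a camp. The main task is to show that a smeared camp cannot travel.
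\end{remark}

\begin{theorem}\label{t1}
Assume (A1), (A2) and $\phi\to0^+$. A stable polarized state exists for some confidence function if and only if \eqref{cusp} holds.

More precisely, let $g'(d)<g'(0)$, $\theta<d$ and $a,a+d\in P$. The bi-polarized state $\frac12(\delta_a+\delta_{a+d})$ is stable if the game on $\{a,a+r,a+d\}$ has an internal Nash equilibrium for every $r\in(0,\theta]$. This holds for all sufficiently small $\theta$.
\end{theorem}
\begin{proof}
Necessity is Lemma \ref{nec}. In the state $\frac12(\delta_a+\delta_{a+d})$, moving a distance $r$ from either camp towards the other lowers the payoff by $\frac12[g(r)+g(d-r)-g(d)]$. Divided by $r$, this tends to $\frac12[g'(0)-g'(d)]>0$ as $r\to0$. By Lemma \ref{nash}, the condition on the games therefore holds for small $\theta$. Whenever it holds, the quotient is bounded away from zero on $(0,\theta]$. Moving outwards lowers the payoff by at least $g(r)/2\ge cr$. Hence Lemma \ref{suff} applies.
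\end{proof}

Condition \eqref{cusp} compares two marginal payoffs. An agent who moves slightly towards the other camp loses link time with her own camp at rate $g'(0)$, and gains link time with the other camp at rate $g'(d)$. Nobody copies across the gap. But the links across it make her own teachers a smaller part of her teacher set, so she is converted less often than she converts others. The camp holds its position only if the loss outweighs the gain.

\section{A weak cusp leads to consensus}\label{cons}
In this section $\rho_t$ solves \eqref{mf}. Let $V_\infty=\lim_{t\to\infty}V(\rho_t)$, and let $\Omega$ be the set of limit points of $\rho_t$ as $t\to\infty$.

\begin{definition}
The state $\rho_0$ leads to consensus if $V_\infty=0$, or equivalently if the variance of $\rho_t$ tends to zero. It is regular if it has a density bounded above and below by positive constants on $P$.
\end{definition}

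Fix a weak limit $\lambda$ of $T^{-1}\int_0^T\delta_{\rho_t}\,dt$ along a sequence $T_k\to\infty$. It is a probability measure on $\Omega$. Put $\bar R(y)=\int R_\rho(y)\,\lambda(d\rho)$. Such time-averaged growth rates are a standard tool for replicator equations \cite{HS}.

\begin{lemma}\label{lim}
(a) If $\rho\in\Omega$, then $f(y)=f(z)$ for all $y,z\in\supp\rho$ with $|y-z|<\theta$.

(b) Uniformly over $\rho\in\Omega$ and $a\in\supp\rho$,
\[
R_\rho(y)=(h(a)-h(y))\int W(y,z)\,\rho(dz)+O(|y-a|^2).
\]

(c) If $\rho_0$ has full support, then $\bar R\le0$ on $P$.
\end{lemma}
\begin{proof}
(a) The function $D(\rho_t)$ is integrable and uniformly continuous in $t$. So it tends to zero, and $D=0$ on $\Omega$.

(b) The remainder is $\int W(y,z)(h(z)-h(a))\,\rho(dz)$. By (a), only points with $|z-a|\ge\theta$ contribute. For these, $W(y,z)\le C|y-a|^2$ by (A1).

(c) The functions $U_T/T$ are uniformly Lipschitz, and $U_{T_k}/T_k\to\bar R$. If $\bar R(y)>0$, then by \eqref{exp} the mass of a neighborhood of $y$ would be unbounded.
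\end{proof}

Without a cusp, camps stay too wide to rest on a slope of the payoff. The next lemma makes this precise. It uses a bound on the second derivative of $U_t$, a device familiar from selection equations \cite{LMP}.

\begin{lemma}\label{wide}
Let $K'(0)=0$ and let $\rho_0$ be regular. If $\rho\in\supp\lambda$, then $f_\rho'$ vanishes at every point of $\supp\rho$ in the interior of $P$.
\end{lemma}

The proof is in Appendix \ref{D}.

\begin{theorem}\label{t2}
Assume (A1), (A2), $\phi\to0^+$, and $g'(d)>g'(0)$ for all $d\in(0,2]$. Then $\rho_0$ leads to consensus in each of the following cases.
\begin{itemize}
\item[(a)] The state $\rho_0$ has full support, and no three-opinion game containing two opinions at distance at most $\theta$ has an internal Nash equilibrium.
\item[(b)] The state $\rho_0$ is regular and $K'(0)=0$. Here $\theta$ is arbitrary.
\end{itemize}
In both cases, if $\rho_0^N\to\rho_0$ in probability, then the share of the most common opinion in the final frozen state tends to $1$ in probability as $N\to\infty$.
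\end{theorem}
\begin{proof}
Case (a) is proved in Appendix \ref{C}.

In case (b), suppose that $V_\infty>0$, and let $\rho\in\supp\lambda$. Then $\rho$ is not a single atom, so $f'>0$ at the leftmost point of its support. By Lemma \ref{wide}, this point is $-1$. Lemma \ref{lim}(b) now gives $R_\rho(-1)=0$ and $R_\rho'(-1)>0$. Integrating against $\lambda$, we get $\bar R(-1)=0<\bar R'(-1)$. This contradicts Lemma \ref{lim}(c).

Finally, let $\rho^N_{\rm fin}$ be the frozen state. By Lemmas \ref{pot} and \ref{lln}, $\mathbb E\,V(\rho^N_{\rm fin})\le\mathbb E\,V(\rho_t^N)\to V(\rho_t)$ for each $t$. Hence
\begin{equation}\label{final}
\limsup_{N\to\infty}\mathbb E\,V(\rho^N_{\rm fin})\le V_\infty .
\end{equation}
A frozen state with shares $p_i$ has $V\ge g(\theta)(1-\sum_ip_i^2)\ge g(\theta)(1-\max_ip_i)$, which proves the last claim.
\end{proof}

The last claim covers independent samples from $\rho_0$. It also covers discrete opinion scales whose spacing tends to zero arbitrarily slowly with $N$.

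\begin{corollary}\label{cor}
Assume (A1), (A2) and $\phi\to0^+$. Let $g'$ be monotone near $0$, as it is for analytic $K$. Exclude the borderline case in which $g'\ge g'(0)$ with equality at some $d>0$. Then for all sufficiently small $\theta$ exactly one of the following holds.
\begin{itemize}
\item[(i)] Some three-opinion game containing two opinions at distance at most $\theta$ has an internal Nash equilibrium, and there is a stable bi-polarized state.
\item[(ii)] No such game has one, no polarized state is stable, and every state with full support leads to consensus.
\end{itemize}
Case (i) occurs if and only if \eqref{cusp} holds. If $1/K$ is strictly convex, (i) holds for every $\theta$. If $1/K$ is strictly concave, (ii) holds for every $\theta$.
\end{corollary}
\begin{proof}
If \eqref{cusp} holds, apply Theorem \ref{t1}. Otherwise $g'>g'(0)$ on $(0,2]$, and $g'$ is nondecreasing on some $[0,r_0]$. Let $\theta\le r_0$ be so small that $g'(\theta)\le\min_{[r_0,2]}g'$. Then $g'(u)\le g'(u+s)$ for $u\le\theta$ and $s>0$. Integrating in $u$ gives $g(r)+g(s)\le g(r+s)$ for $r\le\theta$. Lemmas \ref{nash} and \ref{nec} and Theorem \ref{t2}(a) give (ii).

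For the last two claims, recall that $g(0)=0$. A strictly concave $g$ is strictly subadditive and has $g'<g'(0)$ on $(0,2]$. A strictly convex $g$ is superadditive and has $g'>g'(0)$ there.
\end{proof}

Opinions on several issues can be modeled by letting $P$ be the closed unit ball of $\mathbb R^n$. Lemmas \ref{avg}--\ref{pot}, Lemma \ref{lim} and inequality \eqref{final} hold there with the same proofs.

\begin{theorem}\label{t3}
Assume (A1), (A2) and $\phi\to0^+$, with $P$ the unit ball of $\mathbb R^n$. Let $K'(0)=0<K''(0)$, and choose $\Lambda\ge1$ with $\Lambda^{-1}\le g'(r)/r\le\Lambda$ and $|g''(r)|\le\Lambda$ on $(0,2]$. If $\rho_0$ is regular, then $V_\infty\le4\Lambda^3\theta$.
\end{theorem}

The proof is in Appendix \ref{D}. The bound does not depend on $n$, $L$ or $\rho_0$.

\section{Examples}\label{ex}
For $K(r)=0.2+0.3r$, the duration $1/K$ is strictly convex. Two equal camps are then stable at every distance greater than $\theta$.

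For $K(r)=0.2+0.15r^2$, we have $(K_0,K_1,K_2)=(0.2,0.35,0.8)$. This triple satisfies \eqref{old}, so bi-polarization is stable when only three opinions are available. Yet $K'(0)=0$. On the full interval no polarized state is stable, and every regular state leads to consensus for every $\theta$. This includes regular states arbitrarily close to two opposed camps.

More generally, consider any triple $K_0<K_1<K_2$ satisfying \eqref{old}, such as the one fitted in \cite{WLW} to the 2016 U.S. election. It is interpolated by a $K$ for which $1/K$ is a constant plus a decaying exponential, hence strictly convex. It is also interpolated by a $K$ with $K'(0)=0$. If the three labels summarize a finer spectrum, three fitted probabilities therefore cannot decide stability. One also needs to measure how links respond to very small disagreements.

\section{Conclusions}\label{concl}
The analysis goes beyond \cite{WLW} in three respects: i) the necessary and sufficient condition covers a continuum of opinions and any number of camps; ii) the consensus results are global; iii) stability and consensus are proved for the stochastic population up to its final state. In this model, a confidence bound alone does not keep camps apart. They stay apart only if a slight deviation from one's own camp costs link time at first order. This resembles the role of kinked competition kernels in the coexistence of similar species \cite{BPGDM}.

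Several restrictions remain. We take $\phi\to0^+$ before $N\to\infty$, and we do not treat a discontinuous confidence cutoff. Consensus means vanishing variance; we give no rate and do not show that the mean opinion converges. When \eqref{cusp} fails but Theorem \ref{t2} does not apply, we prove only that polarized states are unstable. In more than one dimension we bound the disagreement but do not prove that it vanishes.

\appendix
\section{Proof of Lemma \ref{suff}}\label{A}
Write $\rho^*=\sum_ap_a\delta_a$ and $f^*=f_{\rho^*}$, and note that $\beta\le G$. We fix a small $q>0$, and then take any sufficiently small $\eta\le q$. Constants do not depend on $q$ or $\eta$ unless indicated. Put $J_a=P\cap[a-\eta,a+\eta]$ and $\eta'=\beta\eta/(16G)$. The \emph{core} of $J_a$ is $P\cap[a-\eta',a+\eta']$.

Call $\rho$ \emph{good} if, for every camp $a$, we have $\rho(J_a)\ge p_a-\eta$ and each of the two parts of $J_a$ outside the core has mass at most $q$. A good state has mass $O(\eta)$ outside $\bigcup_aJ_a$, and
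\begin{equation}\label{close}
\|\rho-\rho^*\|+\sup|f-f^*|\le C\eta .
\end{equation}
We write the estimates for the right side of a camp $a<1$. The left side of a camp $a>-1$ is symmetric. In Steps 1--3, $\rho$ is good.

\medskip\noindent\emph{Step 1: the slope.} For almost every $y$ within distance $O(\eta)$ of $a$ such that $\rho(J_a\cap(y,1])\le2q$, we have
\begin{equation}\label{down}
f'(y)=(f^*)'(a+)+O(q+\eta)\le-\beta/2 .
\end{equation}
Indeed, in \eqref{slope} the interval $J_a$ contributes $-p_ag'(0)+O(q+\eta)$. The contribution of the remaining mass differs by $O(\eta)$ from that of the other camps to $(f^*)'(a+)$. Finally, $(f^*)'(a+)\le-\beta$ by \eqref{strict}.

\medskip\noindent\emph{Step 2: the drift of $\rho(J_a)$ is nonnegative.} By \eqref{drift}, it suffices to show that
\begin{equation}\label{inflow}
\int_{J_a}W(y,z)\,(h(z)-h(y))\,\rho(dy)\ge0\qquad\text{for }\eta<|z-a|\le\theta+\eta .
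\end{equation}
By \eqref{strict} and \eqref{close}, there is a constant $A$ such that $f(y)\ge f(z)$ for all $y\in J_a$ whenever $A\eta\le|z-a|\le\theta+\eta$. This gives \eqref{inflow} for such $z$.

Now let $a+\eta<z<a+A\eta$. Estimate \eqref{down} applies on $[a+\eta',z]$. So for $y$ in the core,
\[
f(y)-f(z)\ge\tfrac\beta2(\eta-\eta')-2G\eta'\ge\beta\eta/4 .
\]
The core has mass at least $p_a/2$, and contributes at least $c\eta$ to \eqref{inflow}. The rest of $J_a$ contributes at least $-Cq\eta$. Thus \eqref{inflow} holds when $q$ is small.

\medskip\noindent\emph{Step 3: growth in the tail.} If $b\in J_a$ and $\rho(J_a\cap(b,1])\le q$, then
\begin{equation}\label{tail}
R(y)\le C_q\sqrt{D(\rho)}-c\,(y-b)\qquad\text{for }y\in J_a,\ y\ge b .
\end{equation}
To see this, let $b^*$ be the least point of $J_a$ with $\rho(J_a\cap(b^*,1])\le2q$. Then $b^*\le b$ and $\rho(J_a\cap[b^*,1])\ge2q$, so $\rho([b^*,b])\ge q$. For almost every $y\in J_a$,
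\[
R'(y)=-h'(y)\int W(y,z)\,\rho(dz)+\int\partial_yW(y,z)\,(h(z)-h(y))\,\rho(dz).
\]
The last term is $O(\eta)$: its integrand is $O(\eta)$ on $J_a$ and zero on the other camps' intervals, and the remaining mass is $O(\eta)$. By \eqref{down} and \eqref{mono}, it follows that $R'\le-c$ on $J_a\cap[b^*,1]$. Hence $R\ge R(b)$ on $[b^*,b]$. By the Cauchy--Schwarz inequality,
\[
q\,\max(R(b),0)^2\le\int R^2\,d\rho\le CD .
\]
Together with $R'\le-c$, this proves \eqref{tail}.

\medskip\noindent\emph{Step 4: a sequence of barriers.} Let $B,T_0>0$ and $T_{-1}=0$. For $j\ge0$ set
\[
T_j=2^jT_0,\qquad b_j=a+\eta'\bigl(1-2^{-(j+1)/4}\bigr),\qquad Y_j(t)=\rho_t^N(J_a\cap(b_j,1]).
\]
Let $\tau$ be the first time $t$ at which one of the following occurs, for some camp and some side:
\begin{itemize}
\item[(F1)] $\int_0^tD(\rho_s^N)\,ds\ge B$;
\item[(F2)] $Y_j(t)\ge q$, where $j$ is the index with $T_{j-1}\le t<T_j$;
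\item[(F3)] $\rho_t^N(J_a)\le p_a-\eta$.
\end{itemize}
Before $\tau$ the state is good, and $Y_j(t)<q$ for all $j$ with $t<T_j$. We bound the probability that each event occurs at time $\tau$.

For (F1), Lemma \ref{pot} gives the bound $C/B$.

For (F2) with $j=0$, the process $e^{-Ct}Y_0(t)$ is a supermartingale, because $R$ is bounded. This gives the bound $e^{CT_0}Y_0(0)/q$.

For (F2) with $j\ge1$, apply \eqref{tail} with $b=b_{j-1}$ before time $T_{j-1}$, and with $b=b_j$ afterwards. It shows that
\[
Y_j(t)\exp\Bigl(c\,(b_j-b_{j-1})\min(t,T_{j-1})-C_q\int_0^t\sqrt{D(\rho_s^N)}\,ds\Bigr),
\]
stopped at $\tau\wedge T_j$, is a nonnegative supermartingale with initial value at most $1$. Up to that time the integral is at most $\sqrt{BT_j}$. So the probability is at most
\begin{equation}\label{sum}
q^{-1}\exp\bigl(C_q\sqrt{BT_0}\;2^{j/2}-c\,\eta\,T_0\,2^{3j/4}\bigr).
\end{equation}
The sum of \eqref{sum} over $j\ge1$ tends to zero as $T_0\to\infty$.

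For (F3), let $Z=1-\sum_a\rho^N(J_a)$. By Step 2, its drift is nonpositive before $\tau$. The function $2Z-Z^2$ is nonnegative and increasing on $[0,1]$, with second derivative $-2$. Applying the generator to it shows that the expected sum of squared jumps of $Z$ up to $\tau$ is at most $2Z(0)$. No agent jumps directly between two of the intervals $J_a$, so the same bound holds for the jumps of $\rho^N(J_a)$. This process has nonnegative drift before $\tau$. If $\rho_0^N(J_a)\ge p_a-\eta/2$, Doob's inequality therefore bounds the probability of (F3) by $8Z(0)/\eta^2$.

Given $\varepsilon$, choose $\eta$ with $C\eta\le\varepsilon$ in \eqref{close}. Then choose $B$ large, then $T_0$ large, and finally $\delta$ small. As $\delta\to0$, both $Y_0(0)$ and $Z(0)$ tend to zero and $\rho_0^N(J_a)\to p_a$, uniformly in $N$. Thus $\mathbb P(\tau<\infty)\le\varepsilon$. On $\{\tau=\infty\}$ the state is always good, and \eqref{close} finishes the proof. For $N=\infty$ the argument is the same, with all martingale parts equal to zero. \hfill$\square$

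\section{Proof of Lemma \ref{nec}}\label{B}
One of the two outermost camps has mass $p^*\le1/2$. By reflection, we may write $\rho^*=p^*\delta_a+(1-p^*)\nu$, where $\nu$ is supported in $[a+\ell+\theta,1]$ for some $\ell\in(0,\theta)$. Fix any $p\in(0,p^*)$. The number $\gamma=\min_{[\theta,2]}g'$ is positive and at least $g'(0)$. Since $p<1/2$, there are an integer $k$ and $\varepsilon\in(0,1)$ with
\begin{equation}\label{pull}
(1-p)\gamma-p\max_{[0,\ell/k]}g'-G\varepsilon>0 .
\end{equation}
Put $y_j=a+j\ell/k$, and consider solutions $p\mu_t+(1-p)\nu$ with $\mu_t$ supported in $\{y_0,\dots,y_k\}$. The part $\nu$ does not evolve.

We claim that for each $j\le k$ there are $\mu_0$ on $\{y_0,\dots,y_j\}$, arbitrarily close to $\delta_a$, for which $\mu_t\to\delta_{y_j}$. This is clear for $j=0$. Take such a solution for $j<k$, and a time $T$ with $\mu_T(\{y_j\})>1-\varepsilon$. Move a small amount of initial mass to $y_{j+1}$. By continuous dependence, the inequality at time $T$ still holds.

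As long as $\mu_t(\{y_j,y_{j+1}\})\ge1-\varepsilon$, formula \eqref{slope} shows that $f'$ is at least the left side of \eqref{pull} almost everywhere on $[a,y_{j+1}]$. All net flows then go to the right, so this condition persists after $T$. All the points $y_i$ interact, since $\ell<\theta$. Hence $x=\mu_t(\{y_{j+1}\})>0$ satisfies $\dot x\ge cx(1-x)$ and tends to $1$. This proves the claim.

Taking $j=k$ and $p$ close to $p^*$, we obtain solutions that start arbitrarily close to $\rho^*$ and converge to $p\delta_{a+\ell}+(1-p)\nu$. The mean opinion of this limit exceeds that of $\rho^*$ by at least $p^*\ell$. \hfill$\square$

\section{Proof of Theorem \ref{t2}(a)}\label{C}
Suppose that $V_\infty>0$, so that no state in $\Omega$ is a single atom. Up to reflection, we find a point $a<1$ such that
\begin{equation}\label{goal}
\rho(\{a\})\ge c,\qquad f_\rho(a+\varepsilon)-f_\rho(a)\ge c\,\varepsilon
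\end{equation}
for all $\rho\in\Omega$ and all $\varepsilon$ in some fixed interval $(0,\varepsilon_0)$. Lemma \ref{lim}(b) then gives $\bar R(a+\varepsilon)\ge c\varepsilon-C\varepsilon^2$, which contradicts Lemma \ref{lim}(c). The difficulty is that the same $a$ must work for all limit points, although $\rho_t$ is not known to converge.

By Lemma \ref{nash}, $g(r+s)\ge g(r)+g(s)$ for $r\le\theta$. Let $\rho$ be supported in $[a,1]$, and let $y\in P$ with $a<y\le a+\theta$. Then
\begin{equation}\label{edge}
f(y)-f(a)=\int\bigl[g(z-a)-g(|z-y|)\bigr]\rho(dz)\ge\bigl(1-2\rho([a,y))\bigr)\,g(y-a),
\end{equation}
because the integrand is at least $g(y-a)$ for $z\ge y$, and at least $-g(y-a)$ for $z<y$.

\medskip\noindent\emph{Case 1: some $\rho^*\in\Omega$ has mass $p<1/2$ at an extreme point of its support.} By reflection, let this be the leftmost point $a$. By \eqref{edge} and Lemma \ref{lim}(a), the support does not accumulate at $a$, and its next point is at least $a+\theta$. Thus $p>0$, and $\rho^*$ belongs to the compact set
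\[
\mathcal K=\{p\delta_a+(1-p)\nu:\ \nu\text{ is a state on }[a+\theta,1]\}.
\]

Let $\gamma=\min_{[\theta/2,2]}g'$, so that $\gamma>g'(0)$. Choose $\eta_1<\theta/4$ with $g'\le\gamma$ on $[0,2\eta_1]$. As $\rho$ approaches $\mathcal K$, formulas \eqref{slope} and \eqref{edge} give
\begin{align*}
f'&\ge(1-2p)\gamma-o(1)&&\text{almost everywhere on }[-1,a+\eta_1],\\
f-f(a)&\ge(1-2p)g(\eta_1)-o(1)&&\text{on }[a+\eta_1,a+\theta].
\end{align*}
Since $f$ is Lipschitz, the second bound implies $f-f(a+\eta)\ge c$ on $P\cap[a+\eta_1,a+\theta+\eta]$ for a small $\eta\in(0,\eta_1)$. So there is $\delta>0$ such that every $\rho$ within distance $\delta$ of $\mathcal K$ satisfies
\begin{equation}\label{uphill}
f(z)-f(y)\ge c\,(z-y)\qquad\text{for }y\le a+\eta,\quad y\le z\le y+\theta .
\end{equation}
Let $\psi$ be Lipschitz and vanish on $[a+\eta,1]$. By \eqref{uphill}, $|\psi(y)-\psi(z)|\le C_\psi|f(y)-f(z)|$ whenever $W(y,z)>0$. Hence \eqref{drift} gives
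\begin{equation}\label{bv}
\Bigl|\frac d{dt}\int\psi\,d\rho_t\Bigr|\le C_\psi D(\rho_t)
\end{equation}
while $\rho_t$ is within distance $\delta$ of $\mathcal K$.

Take $t_k\to\infty$ with $\rho_{t_k}\to\rho^*$. Suppose that the solution stays within distance $\delta$ of $\mathcal K$ on intervals $[t_k,s_k]$, and that $\rho_{s_k}\to\rho'$. Since $D(\rho_t)$ is integrable, \eqref{bv} gives $\int\psi\,d\rho'=\int\psi\,d\rho^*$ for all such $\psi$. So $\rho'$ equals $p\delta_a$ on $[-1,a+\eta)$. By \eqref{uphill} with $y=a$ and Lemma \ref{lim}(a), $\rho'$ has no mass in $(a,a+\theta)$. Therefore $\rho'\in\mathcal K$.

In particular, the solution cannot reach distance $\delta$ from $\mathcal K$ after $t_k$ for infinitely many $k$. Otherwise we could take $s_k$ to be the first such time and pass to a convergent subsequence. So the solution eventually stays within distance $\delta$ of $\mathcal K$, and the preceding argument applies to every $\rho'\in\Omega$. Thus $\Omega\subset\mathcal K$, and \eqref{uphill} gives \eqref{goal}.

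\medskip\noindent\emph{Case 2: every state in $\Omega$ has mass $1/2$ at both extreme points of its support.} Each such state has the form $\frac12(\delta_a+\delta_{a+d})$, and $g(d)=2V_\infty$ determines $d$. Fix one of them, $\rho^*$. Let $I=P\cap[a-\eta,a+\eta]$, with $2\eta<\min(\theta,d)$. Since $g'(d)>g'(0)$, formula \eqref{slope} lets us choose $\eta$ small, and then any sufficiently small $\delta<\eta$, so that
\[
\rho(I)\ge1/4\quad\text{and}\quad f'\ge c\text{ almost everywhere on }I\qquad\text{whenever }\|\rho-\rho^*\|\le\delta .
\]
Let $\alpha_t=\int_Iy\,\rho_t(dy)/\rho_t(I)$. Since $R$ is Lipschitz, in this neighborhood
\[
|\dot\alpha_t|=\frac1{2\rho_t(I)^2}\Bigl|\iint_{I\times I}(y-z)(R(y)-R(z))\,d\rho_t\,d\rho_t\Bigr|
\le C\iint_{I\times I}(y-z)^2\,d\rho_t\,d\rho_t\le CD(\rho_t).
\]
Take $t_k\to\infty$ with $\rho_{t_k}\to\rho^*$. Suppose that, for infinitely many $k$, the solution reaches distance $\delta$ from $\rho^*$ at a first time $s_k>t_k$. The last bound gives $\alpha_{s_k}\to a$. But any limit point of $\rho_{s_k}$ lies in $\Omega$, so it is the translate of $\rho^*$ by $\pm\delta$. Along the corresponding subsequence $\alpha_{s_k}\to a\pm\delta$, a contradiction. As $\delta$ is arbitrarily small, $\Omega=\{\rho^*\}$, and \eqref{goal} holds. \hfill$\square$

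\section{Proofs of Lemma \ref{wide} and Theorem \ref{t3}}\label{D}
Let $P$ be the unit ball of $\mathbb R^n$, $n\ge1$. Assume that $K'(0)=0$ and that $\rho_0$ is regular. We prove the following statement, whose case $n=1$ is Lemma \ref{wide}.

\medskip\noindent\emph{Claim. Let $\rho^*\in\supp\lambda$ and $a\in\supp\rho^*$. If $|a|<1$, then $\nabla f_{\rho^*}(a)=0$. If $|a|=1$, then $\nabla f_{\rho^*}(a)$ is parallel to $a$.}

\medskip
Since $m'(0)=\chi'(0)=0$, the functions $f_\rho$ and $R_\rho$ are bounded in $C^2$, uniformly in $\rho$. So the first two derivatives of $U_t$ are bounded by $Ct$.

Suppose that the claim fails. Then there is a one-parameter group $\sigma_u$, of translations if $|a|<1$ and of rotations if $|a|=1$, along which $f_{\rho^*}$ has positive derivative at $a$. Choose concentric balls $B\subset B'$ of $P$ around $a$, with different radii. Let $B'$ have diameter less than $\theta$, and lie in the interior of $P$ if $|a|<1$. If they are small enough, there are $\gamma>0$ and an open neighborhood $\mathcal U$ of $\rho^*$ with the following property. For $\rho\in\mathcal U$, we have $\rho(B)\ge c$, and the derivative of $f_\rho$ along $\sigma$ is at least $\gamma$ on $B'$.

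Let $t$ be large with $\rho_t\in\mathcal U$, and put $u=t^{-1/2}$. For $y\in B$ we have $U_t(\sigma_uy)+U_t(\sigma_{-u}y)\ge2U_t(y)-C$. Hence
\[
e^{U_t(\sigma_uy)}+e^{U_t(\sigma_{-u}y)}\ge c\,e^{U_t(y)} .
\]
The maps $\sigma_{\pm u}$ preserve volume and $\rho_0$ is regular. So \eqref{exp} gives
\begin{equation}\label{shift}
\rho_t(\sigma_uS)+\rho_t(\sigma_{-u}S)\ge c\,\rho_t(S)\qquad\text{for Borel sets }S\subset B .
\end{equation}
Fix $z\in B$. Put $S'=\{y\in B':|f(y)-f(z)|\ge\gamma u/2\}$ and $S=B\setminus S'$. Applying $\sigma_{\pm u}$ to a point of $B$ changes $f$ by at least $\gamma u$, so $\sigma_{\pm u}S\subset S'$. By \eqref{shift}, $\rho_t(S')\ge c\,\rho_t(B)\ge c$. Integrating over $z\in B$, we obtain
\[
D(\rho_t)\ge c\,u^2=c/t .
\]
By Lemma \ref{pot}, $\int_1^\infty\mathbf 1\{\rho_t\in\mathcal U\}\,dt/t<\infty$. So the fraction of $[0,T]$ spent in $\mathcal U$ tends to zero, and $\lambda(\mathcal U)=0$. This contradicts $\rho^*\in\supp\lambda$ and proves the claim. \hfill$\square$

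\medskip
We turn to Theorem \ref{t3}. Suppose that $V_\infty>4\Lambda^3\theta$, and let $\rho\in\supp\lambda$. Since $g(r)\le\Lambda r^2/2$, we have $V_\infty\le\Lambda\int|z-e|^2\rho(dz)$ for every $e\in\mathbb R^n$. Taking $e=0$ shows that $\theta<1/4$. The Hessian of $f$ has norm at most $\Lambda$, and
\begin{equation}\label{grad}
\nabla f(y)=\int\frac{g'(|z-y|)}{|z-y|}\,(z-y)\,\rho(dz).
\end{equation}
For a unit vector $e$ and $z\in P$ we have $1-z\cdot e\ge|z-e|^2/2$. Therefore
\[
-e\cdot\nabla f(e)\ge\frac1{2\Lambda}\int|z-e|^2\rho(dz)\ge\frac{V_\infty}{2\Lambda^2}>2\Lambda\theta .
\]
By the Hessian bound, $\nabla f$ has no zero in the shell $|z|\ge1-2\theta$. By the claim, every $z\in\supp\rho$ in this shell has $|z|=1$ and $\nabla f(z)=-\beta_zz$, with $\beta_z>2\Lambda\theta$.

Let $\Sigma$ be the sphere of radius $1-\theta/2$. If $y\in\Sigma$, $z\in\supp\rho$ and $|y-z|<\theta$, then $z$ lies in the shell, and
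\[
f(y)-f(z)\ge\beta_z(1-y\cdot z)-\tfrac12\Lambda\theta^2>0 .
\]
Thus $R_\rho\ge0$ on $\Sigma$. A point $a\in\supp\rho$ of maximal norm has $a\cdot\nabla f(a)<0$ by \eqref{grad}, since $\rho$ is not a single atom. By the claim, $|a|=1$, and so $R_\rho((1-\theta/2)a)>0$. Hence $R_\rho$ has positive average over $\Sigma$ for every $\rho\in\supp\lambda$. So does $\bar R$, which contradicts Lemma \ref{lim}(c). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HK} R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{Journal of Artificial Societies and Social Simulation}, 5(3), 2002.
\bibitem{WLW} Y. Wang, Y. Liu and B. Wu. The stability of bi-polarization on dynamical directed graphs: an emergent game perspective. arXiv:2507.08449, 2025.
\bibitem{GGL} J. G\'omez-Serrano, C. Graham and J.-Y. Le Boudec. The bounded confidence model of opinion dynamics. arXiv:1006.3798, 2010.
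\bibitem{CF} G. Como and F. Fagnani. Scaling limits for continuous opinion dynamics systems. arXiv:1003.3384, 2010.
\bibitem{VR} F. Vazquez and S. Redner. Ultimate fate of constrained voters. \emph{Journal of Physics A}, 37:8479, 2004.
\bibitem{La} N. Lanchier. Opinion dynamics with confidence threshold: an alternative to the Axelrod model. \emph{ALEA}, 7:1, 2010.
\bibitem{HL} M. Hardin and N. Lanchier. Probability of consensus in spatial opinion models with confidence threshold. \emph{ALEA}, 19:417, 2022.
\bibitem{KB} B. Kozma and A. Barrat. Consensus formation on adaptive networks. \emph{Physical Review E}, 77:016102, 2008.
\bibitem{PTN} J. M. Pacheco, A. Traulsen and M. A. Nowak. Coevolution of strategy and structure in complex networks with dynamical linking. \emph{Physical Review Letters}, 97:258103, 2006.
\bibitem{WW} Y. Wang and B. Wu. A tale of two emergent games: opinion dynamics in dynamical directed networks. arXiv:2405.02856, 2024.
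\bibitem{AHR} S. Athreya, F. den Hollander and A. R\"ollin. Co-evolving vertex and edge dynamics in dense graphs. arXiv:2504.06493, 2025.
\bibitem{RNB} B. Russell, A. Nugent and J. Bara. Mean-field imitation dynamics on fast assortative networks. arXiv:2606.11892, 2026.
\bibitem{HS} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{OR} J. Oechssler and F. Riedel. On the dynamic foundation of evolutionary stability in continuous models. \emph{Journal of Economic Theory}, 107:223, 2002.
\bibitem{HRS} D. Hingu, K. S. Mallikarjuna Rao and A. J. Shaiju. Evolutionary stability of polymorphic population states in continuous games. arXiv:1605.07544, 2016.
\bibitem{LMP} A. Lorz, S. Mirrahimi and B. Perthame. Dirac mass dynamics in multidimensional nonlocal parabolic equations. \emph{Communications in Partial Differential Equations}, 36:1071, 2011.
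\bibitem{BPGDM} G. Barab\'as, S. Pigolotti, M. Gyllenberg, U. Dieckmann and G. Mesz\'ena. Continuous coexistence or discrete species? A new review of an old question. \emph{Evolutionary Ecology Research}, 14:523, 2012.
\end{thebibliography}

\end{document}
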